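\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cW}{\mathcal W_2}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\lin}{\lambda^{\mathrm{in}}}
\newcommand{\lout}{\lambda^{\mathrm{out}}}

\title[The critical step size of particle MFVI]{The Critical Step Size of Finite-Batch Particle Mean-Field Variational Inference Beyond Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
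We study the invariant law of the finite-batch particle algorithm for mean-field variational inference, for potentials with bounded Hessian and curvature defect at most $\beta\ge2$. With $N$ particles in dimension $m$, the algorithm discretizes a diffusion whose Gibbs law solves the variational problem globally, up to a particle error. For every batch size and every step size $h\le c(mN)^{-2}$, we show that the invariant law is within $(mN\beta)^{CmN}h^{1/5}$ of this Gibbs law in total variation. The bound is polynomial in $\beta$, although the mixing time can be exponential. Conversely, suppose that $m\ge5$, $mN$ is large and $\beta\ge(mN)^C$. We construct a target, within $1/\beta$ of the standard Gaussian, on which the algorithm fails for every batch size and all $\beta^{-mN/100}\le h\le\beta^{-C}$. Its invariant law is nearly singular to the Gibbs law, and its Wasserstein error has the order $\sqrt\beta$ of the residual in the stability bound of Nguyen and Vu. In this regime the worst-case critical step size is therefore $\beta^{-\Theta(mN)}$, exponentially small in both the dimension and the number of particles. The case $N=1$ is the unadjusted Langevin algorithm.
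\end{abstract}

\maketitle

\section{Introduction}

Given a density $p=Z^{-1}e^{-V}$ on $\R^m$, mean-field variational inference (MFVI) looks for a product law $q^\star$ minimizing $\KL(q\|p)$. The particle algorithm PAVI of Du, Wang, Zhang and Zhong \cite{DWZZ} discretizes the independent projection of Lacker \cite{Lac}. It represents each marginal by $N$ particles and moves them by Langevin steps of size $h$, with a drift estimated from a batch of $B$ samples. The analysis in \cite{DWZZ} requires $V$ to be strongly convex.

Nguyen and Vu \cite{NV} weakened this requirement to
\begin{equation}\label{eq:class}
\|\nabla^2V(x)\|_{\mathrm{op}}\le L,\qquad
\ip{\nabla V(x)-\nabla V(y)}{x-y}\ge\alpha|x-y|^2-\beta,\qquad x,y\in\R^m,
\end{equation}
where $\beta$ bounds the curvature defect. For small $h$, their Corollary 7.3 shows that the product empirical law $q_{X_n}$ of the particles satisfies
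\begin{equation}\label{eq:NV}
\limsup_{n\to\infty}\bigl(\E\cW^2(q_{X_n},q^\star)\bigr)^{1/2}\le\sqrt{12\beta/\alpha}+\text{(particle, batch and Euler errors)}.
\end{equation}
No choice of $N$, $B$ or $h$ reduces the first term. Some residual must be expected over short horizons, since a run can start in the wrong well. But the iterates form an ergodic Markov chain, and \eqref{eq:NV} is a statement about its invariant law $\pi_h$. This raises two questions. Is the residual really present in $\pi_h$? If so, how small must $h$ be to remove it?

Put $d=mN$. PAVI discretizes a Langevin diffusion on $\R^d$ whose invariant law $\Pi_N$ solves MFVI globally, up to a particle error (Proposition~\ref{prop:gibbs}). Our first result, Theorem~\ref{thm:upper}, is that for $\beta\ge2$, $h\le cd^{-2}$ and every batch size,
\begin{equation}\label{eq:intro-upper}
\TV{\pi_h-\Pi_N}\le(d\beta)^{Cd}h^{1/5},
\end{equation}
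with $c,C$ depending only on $\alpha$ and $L$. Energy barriers can have height of order $N\beta$, yet they enter \eqref{eq:intro-upper} only polynomially.

Our second result, Theorem~\ref{thm:lower}, shows that the exponent $d$ is necessary. Let $m\ge5$, let $d$ be large and let $\beta\ge d^{C}$. We construct a potential satisfying \eqref{eq:class}, with $\alpha=1/2$ and a universal $L$, for which $p$, $q^\star$ and $\Pi_N$ are all within $1/\beta$ of standard Gaussians. For every $B$ and all $\beta^{-d/100}\le h\le\beta^{-C}$,
\begin{equation}\label{eq:intro-lower}
\pi_h\bigl(\cW(q_X,q^\star)\ge c\sqrt\beta\bigr)\ge1-1/\beta .
\end{equation}
So the residual in \eqref{eq:NV} is attained, and here it is caused by time discretization alone. In this regime the two results place the worst-case critical step size $h_*$ at
\[
\log(1/h_*)\asymp mN\log\beta ;
\]
see Corollary~\ref{cor:threshold}. In particular, no step size that is polynomially small in $m$, $N$ and $\beta$ is safe on the whole class. Already in dimension five, the safe step size is exponentially small in the number of particles.

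The two proofs rest on one mechanism. The Euler scheme violates detailed balance slightly, and the violations add up along chains of wells. For \eqref{eq:intro-upper} we use a level-set argument to show that each small cube of $\R^d$ contributes only a small amount, however high the barriers around it. For \eqref{eq:intro-lower} we put a ripple on one slope of a barrier. This tilts the Euler chain by an amount of order $h^2$ and leaves the energies of the wells unchanged. The interaction then opens and closes barriers so that the particles act as the digits of a counter. The counter runs through $\beta^{cd}$ states, always in the direction of the tilt.

For $N=1$, PAVI is the unadjusted Langevin algorithm and $\Pi_1=p$. To our knowledge both results are new in this case too. The classical expansions of the bias \cite{TT,DF} hold for a fixed potential. The non-asymptotic bounds of \cite{RRT,VW,Ma,MMS,DE} depend on a contraction rate or a functional inequality, whose constant can be exponential in $\beta$ under \eqref{eq:class}. Estimate \eqref{eq:intro-upper} is much smaller than such bounds when $\beta$ is large compared with $m\log(d\beta)$. Balasubramanian et al.\ \cite{BCESZ} bound the relative Fisher information without isoperimetry. As they explain, such a bound does not determine the weights of the modes. Our proof localizes their estimate to level sets, and can be read as a continuous counterpart of entrywise perturbation bounds for finite Markov chains \cite{OC,TVW}. The treatment of the batch is related to \cite{DNR}.

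That noise can change the relative stability of two wells goes back at least to Landauer \cite{Lan}. Related effects are known for stochastic gradient descent \cite{AIMM} and for the random batch method \cite{GLM}. A counter driven by a weak bias is an instance of Bennett's Brownian computers \cite{Ben}, and its path resembles that of Klee and Minty \cite{KM}.

Section~\ref{sec:pavi} introduces PAVI and its Gibbs law, and Section~\ref{sec:upper} proves \eqref{eq:intro-upper}. Section~\ref{sec:wells} reduces PAVI on a family of multi-well potentials to a flux inequality on a finite graph. Section~\ref{sec:counter} builds the counter and proves \eqref{eq:intro-lower}. Section~\ref{sec:discussion} lists limitations.

\section{Finite-batch PAVI and its Gibbs law}\label{sec:pavi}

Let $\mathcal V(\alpha,L,\beta)$ be the set of $V\in C^2(\R^m)$ satisfying \eqref{eq:class}, where $\alpha>0$ and $\beta\ge2$. Such a potential is coercive and has an MFVI minimizer with finite entropy and second moment \cite[Lemma 3.1, Theorem 3.3]{NV}. In Sections~\ref{sec:pavi} and~\ref{sec:upper}, constants depend only on $\alpha$ and $L$, and we translate so that $\min V=V(0)=0$.

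We view an array $X\in\R^{m\times N}$ as a point of $\R^d$, and call its entries $X_a$, $a=(i,j)$, \emph{particles}. Let $q_X$ be the product of the empirical measures of the rows. One step of PAVI draws $z^1,\dots,z^B$ independently from $q_X$ and an independent $\xi\sim\mathcal N(0,I_d)$, and returns
\begin{equation}\label{eq:pavi}
X'=X-hg+\sqrt{2h}\,\xi,\qquad
g_{(i,j)}=\frac1B\sum_{l=1}^B\partial_iV\bigl(z^l[i\leftarrow X_{(i,j)}]\bigr).
\end{equation}
Here $z[i\leftarrow x]$ is $z$ with its $i$-th coordinate replaced by $x$. We allow $B=\infty$, meaning that $g$ is replaced by its conditional mean. Set
\[
H(X)=N\int V\dd q_X,\qquad \Pi_N(\mathrm dX)\propto e^{-H(X)}\dd X .
\]
Then $\E[g\mid X]=\nabla H(X)$. Once the indices of the batch are fixed, $g$ is an $L\sqrt d$-Lipschitz function of $X$ that vanishes at $0$.

We first record crude estimates for $\Pi_N$. The comparison with a convex function follows the idea of \cite{Ma}.

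\begin{lemma}\label{lem:crude}
The function $H$ belongs to $\mathcal V(\alpha,L,N\beta)$ on $\R^d$. The density of $\Pi_N$ is at least $\exp(-L|X|^2/2-Cd\beta)$, and
$\operatorname{Var}_{\Pi_N}\varphi\le e^{Cd\beta}\int|\nabla\varphi|^2\dd\Pi_N$.
\end{lemma}

\begin{proof}
Permute each row independently and uniformly, and sum $V$ over the columns. The expectation of this sum is $H$, which gives the first claim. Let $t_0^2=\alpha/(2\alpha+2L)$. Integrate along the segment $X+t(Y-X)$, using the Hessian bound for $t\le t_0$ and the defect bound for $t\ge t_0$. This gives
\[
H(Y)\ge H(X)+\ip{\nabla H(X)}{Y-X}+\tfrac\alpha4|Y-X|^2-N\beta\log(1/t_0).
\]
Taking $X=0$ bounds $\int e^{-H}$ by $e^{Cd\beta}$, and the density bound follows from $H\le L|X|^2/2$. The supremum of the right side over $X$ is an $\alpha/2$-strongly convex function of $Y$ within $CN\beta$ of $H$. The Poincar\'e inequality follows from the Bakry--\'Emery criterion and bounded perturbation \cite{BGL}.
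\end{proof}

The next proposition explains why $\Pi_N$ is the right reference law. Let $\widehat q_X$ be $q_X$ convolved in each coordinate with the triangular density on $[-s,s]$, where $s^2=(1+\beta/m)^{1/4}N^{-1/2}$.

\begin{proposition}\label{prop:gibbs}
If $X\sim\Pi_N$, then $\E\KL(\widehat q_X\|p)\le\KL(q^\star\|p)+Cm(1+\beta/m)^{1/4}N^{-1/2}$.
\end{proposition}

\begin{proof}
Write $\mathsf h$ for differential entropy. The Gibbs variational principle, tested with $(q^\star)^{\otimes N}$, gives
\[
\E H(X)-\mathsf h(X)\le N\Bigl(\int V\dd q^\star-\mathsf h(q^\star)\Bigr).
\]
Fix a row $i$ and a shift $u\in[0,1)$. Put $A_j=\lfloor X_{(i,j)}/s+u\rfloor$, and let $n_k$ count the $j$ with $A_j=k$. By the method of types, the entropy of the row is at most $N$ times the expected entropy of its histogram, plus the Shannon entropy of $(n_k)_{k\ne0}$. For any $\lambda>0$ the latter is at most
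\[
\lambda\E\sum_jA_j^2-\sum_{k\ne0}\log(1-e^{-\lambda k^2})\le\lambda\E\sum_jA_j^2+C\lambda^{-1/2}.
\]
Optimize in $\lambda$ and average over $u$. The average histogram is $\widehat q^{\,i}_X$, and entropy is concave. Integration by parts gives $\E|X|^2\le(d+N\beta)/\alpha$. Summing over the rows, we obtain
\[
\mathsf h(X)\le N\E\mathsf h(\widehat q_X)+Cm\bigl(N(1+\beta/m)s^{-2}+N\bigr)^{1/3}.
\]
Finally, $\int V\dd\widehat q_X\le H(X)/N+Lms^2$. Combine the three bounds.
\end{proof}

The chain itself is ergodic and has Gaussian tails.

\begin{lemma}\label{lem:tails}
If $h\le cd^{-2}$, then PAVI has a unique invariant law $\pi_h$, to which it converges in total variation from any initial law. Moreover, $\int e^{c|X|^2/d}\dd\pi_h\le e^{Cd\beta}$.
\end{lemma}

\begin{proof}
Let $X^\circ$ be $X$ with each row centered. Applying the defect bound to pairs of particles in the same row gives $\ip{X^\circ}{g}\ge\alpha|X^\circ|^2-d\beta/2$ for every batch. Also $|g-\nabla H(X)|\le2L\sqrt d\,|X^\circ|$, so
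\[
\ip Xg\ge\tfrac\alpha2|X|^2-N\beta-2L^2\alpha^{-1}d|X^\circ|^2 .
\]
Put $|X|_*^2=|X|^2+\theta|X^\circ|^2$ with $\theta=4L^2d/\alpha^2$. Since $|g|_*^2\le Cd^2|X|_*^2$, these bounds give
\[
|X-hg|_*^2\le(1-\alpha h/2)|X|_*^2+Chd^2\beta .
\]
Let $\Gamma(X)=\exp(\alpha|X|_*^2/(16+16\theta))$. A Gaussian integral yields $\E[\Gamma(X')\mid X]\le e^{Chd\beta}\Gamma(X)^{1-\alpha h/4}$. The transition density is positive and continuous, so Harris' theorem \cite{MT} gives ergodicity and $\int\Gamma\dd\pi_h<\infty$. Jensen's inequality then gives $\int\Gamma\dd\pi_h\le e^{Cd\beta}$.
\end{proof}

\section{A bias bound that is polynomial in the defect}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $V\in\mathcal V(\alpha,L,\beta)$ with $\beta\ge2$, and let $h\le cd^{-2}$. For every $B$,
\[
\TV{\pi_h-\Pi_N}\le(d\beta)^{Cd}h^{1/5}.
\]
\end{theorem}

Set
\[
\Lambda=C_1d\bigl(\beta+\log(1/h)\bigr),\qquad\tau=e^{-\Lambda^3},
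\]
where $C_1$ is a large constant. It suffices to prove the bound $\Lambda^{C_2d}h^{1/4}$ for some constant $C_2$, because $\log(1/h)\le kh^{-1/k}$ with $k=20C_2d$. We may therefore assume that $\Lambda^{C_2d}h^{1/4}\le1$, with $C_2$ as large as needed.

Let $X\sim\pi_h$ and $X_t=X-tg+\sqrt{2t}\,\xi$. Let $\mu$ be the law of $X_T$, where $T$ is independent and uniform on $[0,h]$, and put $w=\log(\mathrm d\mu/\mathrm d\Pi_N)$. The first step is a Fisher information bound on each slab between two level sets of $w$.

\begin{lemma}\label{lem:slab}
The density of $\mu$ is at most $h^{-d/2}$, and
\[
\mu(|x|>\Lambda)\le h^2,\qquad\mu(|x|>\Lambda^3)\le\tau,\qquad\TV{\mu-\pi_h}\le\Lambda^Ch^{1/4}.
\]
With $\epsilon=\Lambda^C\sqrt h$, every bounded open interval $I$ satisfies
\begin{equation}\label{eq:slab}
\int_{\{w\in I\}}|\nabla w|^2\dd\mu\le\epsilon^2\mu(w\in I)+\tau .
\end{equation}
\end{lemma}

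\begin{proof}
The density of $\pi_h$ is at most $(4\pi h)^{-d/2}$. For fixed batch indices, $X\mapsto X-tg$ is a diffeomorphism with Jacobian at least $1/2$. This gives the density bound. The tail bounds follow from $|X_T|\le2|X|+|\xi|$ and Lemma~\ref{lem:tails}.

Let $\gamma_t=\mathcal N(0,2tI)$. For $t\le h$, the law of $X_t$ is within $\sqrt h\,\E|g|\le\epsilon$ of $\pi_h*\gamma_t$. Since $X_h\sim\pi_h$, iteration gives $\TV{\pi_h-\pi_h*\gamma_{kh}}\le k\epsilon$. Also $\TV{\gamma_{kh}-\gamma_{kh+t}}\le\sqrt d/k$. Hence $\TV{\mu-\pi_h}\le(2k+1)\epsilon+\sqrt d/k$, and we take $k=\lceil h^{-1/4}\rceil$.

For $\varphi\in C_c^\infty$, stationarity gives
\[
0=\E\varphi(X_h)-\E\varphi(X_0)=h\,\E\bigl[\Delta\varphi(X_T)-\ip g{\nabla\varphi(X_T)}\bigr].
\]
A probability solution of such a stationary Fokker--Planck equation with square-integrable drift has finite Fisher information \cite{BR}. Thus $\nabla w\in L^2(\mu)$ and
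\[
\int\ip{\nabla w-\Xi}{\nabla\varphi}\dd\mu=0,\qquad \Xi(X_T)=\E[\nabla H(X_T)-g\mid X_T].
\]
The density of $\mu$ is locally bounded above and below. By cutoff and mollification we may therefore take for $\varphi$ the truncation of $w$ to $\overline I$. Cauchy--Schwarz then bounds the left side of \eqref{eq:slab} by $\int_{\{w\in I\}}|\Xi|^2\dd\mu$.

By Jensen's inequality we may replace $\Xi$ by $\Xi'=\nabla H(X_T)-\E[g\mid X,X_T,T]$. Given $(X,X_T,T)$, the law of the batch is its law given $X$, reweighted by a multiple of
\[
\exp\bigl(-\tfrac12\ip{X_T-X}{g}-\tfrac T4|g|^2\bigr).
\]
On the event $\{|X|,|\xi|\le\Lambda^3\}$, the exponent is at most $\Lambda^C\sqrt h$ in absolute value for every possible batch. So $|\Xi'|\le\epsilon$ on this event. Its complement has probability at most $e^{-\Lambda^4}$, and always $|\Xi'|\le C\sqrt d(|X|+|\xi|)$. The complement therefore contributes at most $\tau$.
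\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Divide $[-\Lambda^3,\Lambda^3]^d$ into $K\le\Lambda^{Cd}$ cubes of side at most one, on each of which $H$ oscillates by at most one. Put
\[
s=20\epsilon,\qquad\delta=s\bigl(\lceil4\Lambda^3K\rceil+1\bigr)\le\Lambda^{Cd}\sqrt h\le\tfrac12,
\]
and cut $[-2\delta,-\delta]$ into intervals of length $s$.

For such an interval $(t,t+s)$ and a cube, let $u_-,u_0,u_+$ be the fractions of the cube's volume on which $w\le t$, $t<w<t+s$ and $w\ge t+s$. Call the interval \emph{exceptional} for the cube if $u_0>\min(u_-,u_+)+\tau$. If $u_0>u_-+\tau$, then $u_-+\tau$ at least doubles when we pass to the next interval on the right. The same holds for $u_+$ on the left. Each cube thus has at most $4\Lambda^3$ exceptional intervals, and some interval $(t,t+s)$ is exceptional for no cube. Fix this interval.

Let $\varphi$ be the truncation of $w$ to $[t,t+s]$. Put $A=\{t<w<t+s\}$ and $D=\int|\nabla\varphi|^2\dd\Pi_N$. On $A$ we have $1/3\le\mathrm d\mu/\mathrm d\Pi_N\le1$, so \eqref{eq:slab} gives
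\[
D\le3\epsilon^2\Pi_N(A)+3\tau .
\]
On each cube, the Poincar\'e inequality for Lebesgue measure bounds $\min(u_-,u_+)$ by $4s^{-2}$ times the average of $|\nabla\varphi|^2$. The density of $\Pi_N$ varies by a factor of at most $3$ on a cube. Summing over the cubes, and using the tail bound outside them,
\[
\Pi_N(A)\le12s^{-2}D+6\tau .
\]
Together these inequalities give $D\le C\tau$. Lemma~\ref{lem:crude} now yields
\begin{equation}\label{eq:split}
s^2\,\Pi_N(w\le t)\,\Pi_N(w\ge t+s)\le e^{Cd\beta}\tau .
\end{equation}

Since $t+s\le-\delta$, we have $\mu(w\ge t+s)\ge1-e^{-\delta}\ge2h$. By Lemma~\ref{lem:slab}, the set $\{w\ge t+s,\ |x|\le\Lambda\}$ has volume at least $h^{1+d/2}$. By Lemma~\ref{lem:crude}, its $\Pi_N$-measure is at least $e^{-C\Lambda^2}$. Hence \eqref{eq:split} gives $\Pi_N(w\le t)\le h$ when $C_1$ is large. Therefore
\[
\TV{\mu-\Pi_N}=\int(1-e^w)_+\dd\Pi_N\le2\delta+h,
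\]
and the bound on $\TV{\mu-\pi_h}$ completes the proof.
\end{proof}

\section{Potentials with gated wells}\label{sec:wells}

From now on constants are universal. In this section $Q$ is a sufficiently large integer and
\begin{equation}\label{eq:regime}
d^5\le Q,\qquad R=Q^2,\qquad e^{-R}\le h\le R^{-C_3},
\end{equation}
where $C_3$ is a sufficiently large constant.

\subsection{Construction}

Fix four smooth functions on $\R$.
\begin{itemize}
\item $f_0$ is even and $1$-periodic. It equals $t^2/2$ on $[0,0.45]$, is nondecreasing on $[0,1/2]$, and equals a constant at most $1/8$ on $[0.47,0.53]$.
\item $\chi$ takes values in $[0,1]$, is supported in $(0.48,0.52)$, and equals $1$ near $1/2$.
\item $\psi\not\equiv0$ takes values in $[0,1]$ and is supported in $(0.4,0.45)$.
\item $\vartheta$ is nondecreasing, equals $0$ on $(-\infty,0.4]$, and equals $1$ on $[0.45,\infty)$.
\end{itemize}
The \emph{wells} are the points $Rk$ with $0\le k\le Q$, and \emph{barrier} $k$ lies between wells $k$ and $k+1$. Let $f(x)=R^2f_0(x/R)$ on $[0,QR]$. Outside this interval, let $f$ be half the squared distance to it. The barriers have height $E=R^2f_0(1/2)\in[0.1R^2,R^2/8]$. For $0\le k<Q$ put
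\[
\chi_k(x)=\chi(\tfrac xR-k),\quad\psi_k^+(x)=\psi(\tfrac xR-k),\quad\psi_k^-(x)=\psi(k+1-\tfrac xR),\quad\vartheta_k(x)=\vartheta(\tfrac xR-k).
\]
With $\vartheta_{-1}=1$ and $\vartheta_Q=0$, the functions $\eta_k=\vartheta_{k-1}-\vartheta_k$, $0\le k\le Q$, form a partition of unity.

For each row $i$, barrier $k$ and tuple $z\in\{0,\dots,Q\}^{m-1}$ of wells in the other rows, choose a \emph{gate} $b_{ik}(z)\in[-R/m,R/m]$ and two \emph{ripples} $r_{ik}^\pm(z)\in\{0,1\}$. With $U=40\log R$, define
\begin{equation}\label{eq:V}
V(x)=\sum_i(f+U\vartheta_0)(x_i)+\sum_{i,k,z}\bigl(b_{ik}(z)\chi_k+r_{ik}^+(z)\psi_k^++r_{ik}^-(z)\psi_k^-\bigr)(x_i)\prod_{l\ne i}\eta_{z_l}(x_l).
\end{equation}
Call a point of $\R$ \emph{quiet} if it is within $0.4R$ of a well or lies outside $[0,QR]$. Differentiating \eqref{eq:V} shows that, for every array and every batch,
\begin{equation}\label{eq:drift}
|g_a-f'(X_a)|\le C,\qquad g_a=X_a-(\text{nearest well})\quad\text{if $X_a$ is quiet}.
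\end{equation}

The gates and ripples have almost no effect on the target.

\begin{lemma}\label{lem:target}
The potential \eqref{eq:V} is smooth and belongs to $\mathcal V(1/2,L_0,C_4mR^3)$ for universal $L_0$ and $C_4$. The laws $p$, $\Pi_N$ and $(q^\star)^{\otimes N}$, for any MFVI minimizer $q^\star$, are within $R^{-16}$ of standard Gaussians in total variation.
\end{lemma}

\begin{proof}
The function $f''$ is bounded, and each second derivative of $V-\sum_if(x_i)$ is $O(1/R)$. This bounds the Hessian. The defect bound follows from $|\partial_iV(x)-x_i|\le CQR$ and Young's inequality.

On $[-0.4R,0.4R]^d$ we have $H=|X|^2/2$. Everywhere,
\[
H(X)\ge\sum_a\bigl(f+U\vartheta_0-R\,1_{\{\text{not quiet}\}}\bigr)(X_a).
\]
The integral of the corresponding one-dimensional Gibbs weight over $\{|x|>0.4R\}$ is at most $CQe^{-U}+e^{CR-0.08R^2}\le R^{-38}$. So $\Pi_N$ is within $R^{-36}$ of the standard Gaussian, and so is $p=\Pi_1$. The function $V-|x|^2/2$ vanishes on $[-0.4R,0.4R]^m$ and is at most $CmR^2$. Hence the same bound on the normalizing constant gives
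\[
\KL(q^\star\|p)\le\KL(\mathcal N(0,I_m)\|p)\le R^{-36}.
\]
Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Local equilibrium}

A \emph{configuration} is an array $v\in\{0,\dots,Q\}^{m\times N}$. Let $v(X)$ be the configuration of nearest wells, and put $\nu(v)=\pi_h(v(X)=v)$. Under $\pi_h$, the particles are close to equilibrium in their wells, and two of them are very rarely on barriers at once.

\begin{lemma}\label{lem:local}
There is a function $\omega$ on $\R$ that is at least $\min\{1,e^{y^2/2-0.08R^2}\}$ at distance $y$ from the wells, and satisfies
\[
\int\omega(X_a)\omega(X_{a'})\dd\pi_h\le e^{CR-0.144R^2},\qquad a\ne a'.
\]
Under $\pi_h$, some particle is farther than $R$ from the wells with probability at most $e^{-R^2/3}$. With $\varsigma^2=(1-h/2)^{-1}$,
\begin{equation}\label{eq:mixture}
\Bigl\|\pi_h-\sum_v\nu(v)\,\mathcal N(Rv,\varsigma^2I)\Bigr\|_{\mathrm{TV}}\le e^{-R^2/20}.
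\end{equation}
\end{lemma}

\begin{proof}
Let $W_1=e^{0.45y^2}$, where $y$ is the distance to the wells, and let $K=\frac12e^{0.072R^2}$. Put $W=W_1$ outside $[0,QR]$. Between wells $k$ and $k+1$, put $W=\min(W_1,W_2)$, where
\[
W_2(x)=K\Bigl(2-\frac{\cosh(C'(x-R(k+\frac12)))}{\cosh(C'R/2)}\Bigr)\in[K,2K].
\]
The constant $C'$ exceeds the constant in \eqref{eq:drift} by $2$. We claim that
\begin{equation}\label{eq:lyap}
\E[W(X_a')\mid X,\text{batch}]\le(1-he^{-CR})W(X_a)+Ch .
\end{equation}

If $W(X_a)=W_1(X_a)$, then $X_a$ is quiet. A Gaussian integral bounds the left side by $W(X_a)e^{h(1-0.045y^2)}$, which suffices. Otherwise $y\ge0.39R$. Steps that leave the interval between the two wells then contribute at most $e^{-R^3}$, so we may replace $W$ by $W_2$. Write $u=X_a-R(k+\frac12)$. We have $uf'(X_a)\le0$, so convexity of $\cosh$ and \eqref{eq:drift} give
\[
\E\cosh\bigl(C'(u-hg_a+\sqrt{2h}\,\xi_a)\bigr)=e^{C'^2h}\cosh\bigl(C'(u-hg_a)\bigr)\ge(1+h)\cosh(C'u).
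\]
This proves \eqref{eq:lyap}.

Given $X$ and the batch, the particles move independently. Applying \eqref{eq:lyap} to one particle and then to two shows that $W(X_a)$ and $W(X_a)W(X_{a'})$ have expectation at most $e^{CR}$ under $\pi_h$. The first two assertions follow with $\omega=W/K$.

Now run the stationary chain for $\lceil R^2/h\rceil$ steps. Except with probability $e^{CR-0.072R^2}$, every particle stays within $0.4R$ of the wells and no Gaussian increment exceeds $0.1R$. On this event each particle follows the recursion $y'=(1-h)y+\sqrt{2h}\,\xi$ around a fixed well. After this many steps the recursion is within $CRe^{-R^2}$ of its invariant law $\mathcal N(0,\varsigma^2)$. This proves \eqref{eq:mixture}.
\end{proof}

\subsection{Crossing one barrier}

A \emph{move} $v\to v'$ takes one particle $a$, in some row $i$, across some barrier $k$. A \emph{tuple of $v$} is obtained by choosing one entry of $v$ from each of the other rows. Let $b(v,v')$ be the average of $b_{ik}(z)$ over these $N^{m-1}$ choices. We call the move \emph{driven} if:
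\begin{itemize}
\item $k\ge1$, and the gate and the ripple on the side of $v'$ vanish on every tuple of $v$;
\item the ripple on the side of $v$ has average at least $1/N$.
\end{itemize}

Suppose that all other particles are quiet and in the wells given by $v$. Then particle $a$ moves by a one-dimensional kernel $P_{v,a}$, which does not depend on $v_a$. Translate, and reflect if necessary, to obtain a coordinate $x$ in which its wells in $v$ and $v'$ are $0$ and $R$. We now construct an approximate scale function for $P_{v,a}$, in the spirit of weak backward error analysis \cite{DF}. Put $\lambda_0=he^{-E}$.

\begin{lemma}\label{lem:scale}
For each move there is a smooth function $S$ with $|S|\le2$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[R-1,\infty)$, with the following properties. At distance $y\le0.4R$ from $0$ or $R$, it is within $R^Ce^{y^2/2-E}$ of $0$ or $1$, respectively. On $[-R,2R]$,
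\begin{equation}\label{eq:scale}
P_{v,a}S(x)-S(x)\ge\sigma^{\mathrm{in}}(x)1_{\{x<R/2\}}-\sigma^{\mathrm{out}}(R-x)1_{\{x>R/2\}},
\end{equation}
where $|\sigma^{\mathrm{in}}|,|\sigma^{\mathrm{out}}|\le R^C\lambda_0$. The means $\lin(v,v')$ and $\lout(v,v')$ of these two functions under $\mathcal N(0,\varsigma^2)$ satisfy
\begin{equation}\label{eq:rates}
R^{-C}\lambda_0e^{-b(v,v')_+}\le\lin,\ \lout\le R^C\lambda_0e^{-b(v,v')_+}.
\end{equation}
If the move is driven, then
\begin{equation}\label{eq:tilt}
\lout\le e^{-h^2R^{-4}}\lin .
\end{equation}
\end{lemma}

\begin{proof}
Let $g(x)$ be the batch estimate for the particle in the coordinate $x$, and let $F=\E g$. On $[-R,2R]$ we have $F=O(R)$, and each derivative of $F$ is $O(1)$. For a smooth function $G$ put
\[
S=G-hG''+\tfrac{h^2}2G^{(4)}-\tfrac{h^3}6G^{(6)}.
\]
Up to Taylor remainders of order $h^4$, we have $\E S(x+\sqrt{2h}\,\xi)=G(x)$ and $G(x-hF)-S(x)=h\mathcal D[G']$, where
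\[
\mathcal D[u]=u'-Fu+\tfrac h2(F^2u'-u''')+\tfrac{h^2}6(u^{(5)}-F^3u'').
\]
Let $\epsilon=h^{5/2}$ for a driven move and $\epsilon=h^{1/2}$ otherwise. Define $Y$ on $[0,R]$ by $Y(0)=0$ and $Y'=F+ha_1+h^2a_2+\epsilon$, where
\begin{align*}
a_1&=\tfrac12(3FF'+F''),\\
a_2&=F^2a_1+\tfrac32(Fa_1)'+\tfrac12a_1''\\
&\quad-\tfrac16\bigl(9F^3F'+10F^2F''+15FF'^2+10F'F''+5FF'''+F^{(4)}\bigr).
\end{align*}
These choices cancel the terms of order $h$ and $h^2$, so that
\begin{equation}\label{eq:DY}
\mathcal D[e^Y]=e^Y\bigl(\epsilon+O(R^C(h\epsilon+h^3))\bigr).
\end{equation}
Modulo derivatives of polynomials in $F,F',F'',F'''$, we have $F^2F''\equiv-2FF'^2$, and hence
\begin{equation}\label{eq:a2}
a_1\equiv0,\qquad a_2\equiv-\tfrac16FF'^2 .
\end{equation}

Fix a smooth nondecreasing $\phi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $G$ by
\[
G(0)=0,\qquad G'(x)=\zeta\,\phi(x)\phi(R-x)e^{Y(x)},
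\]
with $\zeta$ chosen so that $G(R)=1$. Since $Y=\int_0^xF+O(1)$, the flat top of the barrier dominates $\int e^Y$. Thus both $\zeta$ and $\zeta e^{Y(R)}$ are within a factor $R^C$ of $e^{-E-b(v,v')_+}$. Extend $Y$ continuously by constants. It is then $CR$-Lipschitz, and the derivatives of $G$ that we use are at most $R^C\zeta e^Y$. This gives the stated bounds on $S$, and shows that the Taylor remainders are at most $R^Ch^4\zeta e^{Y(x)}$.

Next we account for the batch. In general,
\[
\E G(x-hg)\ge G(x-hF)-R^Ch^2\zeta e^{Y(x)}.
\]
For a driven move the last term can be dropped. Indeed, within $[-1,R+1]$ the estimate $g(x)$ is then random only for $x\in(0.4R,0.45R)$. Near these points $G$ is convex, so Jensen's inequality applies. In both cases all errors are small compared with $h\epsilon\zeta e^Y$, and \eqref{eq:DY} gives $P_{v,a}S\ge S$ on $[2,R-2]$.

On $[0,2]$ we have $F(x)=x=-F(R-x)$. Apart from the term $\epsilon$ and the factor $e^{Y(R)}$, the constructions at the two ends are therefore mirror images. This proves \eqref{eq:scale} with
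\[
\sigma^{\mathrm{in}}=h\zeta(\sigma-C\epsilon),\qquad\sigma^{\mathrm{out}}=h\zeta e^{Y(R)}(\sigma+C\epsilon),
\]
for a single function $\sigma=\phi'e^{x^2/2}+O(h)$ supported in $[1,2]$. Its Gaussian mean is $(2\pi)^{-1/2}+O(h)$. This gives \eqref{eq:rates}, and also $\log(\lout/\lin)=Y(R)+O(\epsilon)$.

Finally, let the move be driven. Then $F=f'+u$ on $[0,R]$, where $u(x)=rR^{-1}\psi'(x/R)$ and $r\ge1/N$. The function $F$ has integral zero, and its values and derivatives agree at $0$ and $R$. Moreover, $\int_0^Rf'f''^2=0$ by symmetry, $\int u=0$, and $f'(x)=x$ on the support of $u$. So \eqref{eq:a2} gives
\[
Y(R)-\epsilon R=-\frac{h^2}6\int_0^RFF'^2\dd x=-\frac{h^2}6\int(x+u)u'^2\dd x\le-\frac{ch^2}{N^2R^2}.
\]
By \eqref{eq:regime}, this implies \eqref{eq:tilt}.
\end{proof}

\subsection{The flux inequality}

The one-barrier estimates combine into an approximate balance law for $\nu$.

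\begin{proposition}\label{prop:flux}
For every set $\mathcal A$ of configurations,
\begin{equation}\label{eq:flux}
\sum\bigl[\nu(v)\lin(v,v')-\nu(v')\lout(v,v')\bigr]\le\lambda_0e^{-R},
\end{equation}
where the sum is over the moves $v\to v'$ with $v\notin\mathcal A$ and $v'\in\mathcal A$.
\end{proposition}

\begin{proof}
Orient each pair of neighboring configurations, choosing the direction into $\mathcal A$ when exactly one of them lies in $\mathcal A$. Let $S$ be the function of the resulting move. For each $v$ and $a$, define a function $u_{v,a}$ on $\R$ as follows. Between the well $v_a$ and an adjacent well, it equals $S$ if the pair is oriented toward $v$, and $1-S$ otherwise. It vanishes beyond the adjacent wells, and equals $1$ on the unbounded side of an end well. Put
\[
\Phi(X)=\sum_{v\in\mathcal A}\prod_au_{v,a}(X_a).
\]
By \eqref{eq:regime}, $C^d(Q+1)^d\le e^R$. In particular $|\Phi|\le e^R$. Let $P$ be the PAVI kernel, so that $\int(P\Phi-\Phi)\dd\pi_h=0$.

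Call $X$ \emph{good} if at most one particle is not quiet and all particles are within $R$ of the wells. By Lemma~\ref{lem:local}, this fails with probability at most $e^{CR-0.144R^2}$. Let $X$ be good and put $\bar v=v(X)$. At most one particle feels the batch, so the particles move independently, with kernels $P_{\bar v,a}$. By Lemma~\ref{lem:scale} and a Gaussian integral, both $u_{v,a}(X_a)$ and $P_{\bar v,a}u_{v,a}(X_a)$ are within $R^C\omega(X_a)$ of $1_{\{v_a=\bar v_a\}}$. Expanding the products around these indicators gives
\[
(P\Phi-\Phi)(X)=\sum_a(P_{\bar v,a}-I)\Bigl(\sum_{\substack{v\in\mathcal A\\ v=\bar v\text{ off }a}}u_{v,a}\Bigr)(X_a)+O\Bigl(e^{CR}\sum_{a\ne a'}\omega(X_a)\omega(X_{a'})\Bigr).
\]

Up to a constant, the inner sum is the sum of the functions $S$ of those moves of particle $a$ that enter $\mathcal A$, with the other particles fixed at $\bar v$. A move that does not have $\bar v$ as an endpoint contributes $O(e^{-R^3})$, since its $S$ is constant within distance $R/2$ of $X_a$. To the other moves we apply \eqref{eq:scale}. Let $\Sigma(X)$ be the sum of the resulting lower bounds, defined by the same formula for all $X$. Then $|\Sigma|\le R^C\lambda_0$, and Lemma~\ref{lem:local} gives
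\[
\int\Sigma\dd\pi_h\le e^{CR-0.144R^2}\le\lambda_0e^{-R^2/100},
\]
because $\lambda_0\ge e^{-R-R^2/8}$. By \eqref{eq:mixture}, this integral differs from the left side of \eqref{eq:flux} by at most $R^C\lambda_0e^{-R^2/20}$.
\end{proof}

\section{A counter driven by the discretization error}\label{sec:counter}

\subsection{The counter}

We need a long sequence of states in which both the next step and the previous step can be recognized from pairs of digits. Let $M\ge3$. For $w\in\{0,\dots,M-1\}^D$, put $w_{D+1}=0$ and
\[
t_j=\begin{cases}w_j,&w_{j+1}\text{ even},\\ M-1-w_j,&w_{j+1}\text{ odd}.\end{cases}
\]
The map $w\mapsto t$ is a bijection. Start from the state $w^0$ with $t_D=0$ and all other $t_j$ equal to $M-1$. At each step, increase by one the first $t_j$ that is less than $M-1$, by changing $w_j$ by $\pm1$. If $j\ge2$, this also resets $t_{j-1}$ to $0$. No other $t_l$ changes. Stop when every $t_j$ equals $M-1$, and let $w^0,\dots,w^n$ be the states visited.

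\begin{lemma}\label{lem:counter}
These states are distinct, and $n\ge(M-1)^D$. Fix a digit and two consecutive values. On the visited states, each of the statements ``the next step changes this digit between these values'' and ``the previous step changed this digit between these values'' is a conjunction of conditions on single pairs $(w_l,w_{l+1})$.
\end{lemma}

\begin{proof}
The vector $(t_D,\dots,t_1)$ increases lexicographically. Digit $D$ changes $M-1$ times, and each change of a digit $j\ge2$ causes $M-1$ changes of digit $j-1$. This proves the first two claims.

The next step changes digit $j$ exactly when $t_1=\dots=t_{j-1}=M-1>t_j$. By induction, $t_l=0$ implies $t_1=\dots=t_{l-1}=M-1$, so a zero lasts for only one step. Hence the previous step changed digit $j\ge2$ exactly when $t_{j-1}=0$, and it changed digit $1$ exactly when no $t_l$ is zero. In each case, the two values involved are determined by $(w_j,w_{j+1})$.
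\end{proof}

\subsection{Gates and ripples}

Let $m\ge5$, and put
\[
m'=\lfloor2m/5\rfloor\ge2,\qquad D=m'N\ge d/4,\qquad Q=NM .
\]
Divide the rows into two \emph{data groups} of $m'$ rows each and at least $m/5$ \emph{switch rows}. In each data row, divide the wells $1,\dots,Q$ into $N$ \emph{registers} of $M$ consecutive wells, which represent the values $0,\dots,M-1$. Number the registers of each group from $1$ to $D$ so that consecutive registers lie in different rows.

Let $[w,w']$ be the configuration in which every switch particle is in well $Q$, the $j$-th particle of each data row is in the $j$-th register of that row, and the two groups display $w$ and $w'$. Define
\[
v^{2l}=[w^l,w^l],\qquad v^{2l+1}=[w^{l+1},w^l].
\]
Then $v^0\to v^1\to\dots\to v^{2n}$ is a sequence of moves, in which the second group copies each step of the first.

Consider a barrier inside register $j$ of the first group, and take the conditions of Lemma~\ref{lem:counter} for the \emph{next} step to cross it. A tuple $z$ \emph{objects} to this barrier if it contains wells from registers $l$ and $l+1$ of the second group whose values violate one of these conditions. For $l=D$ only register $D$ is needed. For a barrier of the second group we use the first group in the same way, with the conditions for the \emph{previous} step. Every tuple objects to a barrier of a data row that is not inside a register. In the data rows, set
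\[
b_{ik}(z)=\frac Rd\Bigl(1_{\{z\text{ objects}\}}-N\,1_{\{\text{some switch entry of $z$ is not }Q\}}\Bigr).
\]
In the switch rows, all gates vanish except
\[
b_{i,Q-1}(z)=\frac Rd\,1_{\{z\text{ contains a data well that is unoccupied in }v^0\}}.
\]
For a barrier inside register $j$ of either group, set $r^+_{ik}(z)=1$ if $j=D$, or if $z$ contains a well of even value from register $j+1$ of the other group. Set $r^-_{ik}(z)=1$ if $z$ contains a well of odd value from that register. All other ripples vanish.

Call a configuration \emph{free} if some switch particle is not in well $Q$. Free configurations have a short route to $v^0$, and from there the counter forms a long corridor.

\begin{lemma}\label{lem:gates}
\begin{enumerate}
\item[(a)] Each move $v^{s-1}\to v^s$ is driven. For $s\ge1$, every move from $v^s$ other than those to $v^{s\pm1}$ has $b\ge R/d^3$.
\item[(b)] Every free configuration is joined to $v^0$ by at most $dQ$ moves with $b\le0$.
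\end{enumerate}
\end{lemma}

\begin{proof}
(a) In $v^s$ each register holds exactly one particle, and any two particles from distinct rows occur together in a fraction $N^{-2}$ of the tuples. If no tuple objects to a barrier of the first group, that barrier is therefore the next step of the second group's state. If none objects to a barrier of the second group, that barrier is the previous step of the first group's state. These barriers lead to $v^{s\pm1}$, and their gates vanish on every tuple. All other data barriers have $b\ge R/(dN^2)$. For $s\ge1$ the first group does not display $w^0$, so a switch particle faces $b\ge R/(dN)$.

When digit $j$ moves, the two groups agree on digit $j+1$, and its parity gives the direction of the move. Hence the ripple on the starting side has average at least $1/N$, and the other ripple vanishes on every tuple.

(b) While some switch particle is outside well $Q$, every data barrier has $b\le0$. Move the data particles to their wells in $v^0$. The switch gates then vanish, and we move the switch particles to well $Q$.
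\end{proof}

\subsection{The lower bound}

We can now show that the residual is attained by the invariant law.

\begin{theorem}\label{thm:lower}
There are universal constants $L_0,C_0,c>0$ with the following property. Let $m\ge5$, $N\ge1$, $d=mN\ge100C_0$ and $\beta\ge d^{C_0}$. There is a smooth $V\in\mathcal V(1/2,L_0,\beta)$ such that, for every MFVI minimizer $q^\star$:
\begin{enumerate}
\item[(i)] the laws $p$, $\Pi_N$ and $(q^\star)^{\otimes N}$ are within $\beta^{-4}$ of standard Gaussians in total variation;
\item[(ii)] for every $B\in\{1,2,\dots,\infty\}$ and every $h\in[\beta^{-d/100},\beta^{-C_0}]$,
\[
\TV{\pi_h-\Pi_N}\ge1-1/\beta,\qquad
\pi_h\bigl(\cW(q_X,q^\star)\ge c\sqrt\beta\bigr)\ge1-1/\beta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Use the gates and ripples above, with $Q=NM$, $R=Q^2$, and $M$ the largest integer for which $C_4mR^3\le\beta$. If $C_0$ is large, then \eqref{eq:regime} holds for all $h$ in the stated range. Moreover,
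\[
M-1\ge\beta^{1/7},\qquad\beta^{1/4}\le R\le\beta^{1/3},\qquad mQ^2R^2\ge c\beta .
\]
Lemma~\ref{lem:target} gives $V\in\mathcal V(1/2,L_0,\beta)$ and (i). Since $n\ge\beta^{d/28}$, we also have
\begin{equation}\label{eq:long}
nh^2R^{-4}\ge R,\qquad h^{-2}\le e^{R/(2d^3)}.
\end{equation}

Apply Proposition~\ref{prop:flux} to $\mathcal A=\{v^s,\dots,v^{2n}\}$ with $s\ge1$. Keep only the inflow from $v^{s-1}$. By Lemma~\ref{lem:gates}(a), \eqref{eq:rates} and \eqref{eq:tilt},
\[
\nu(v^{s-1})\le e^{-h^2R^{-4}}\nu(v^s)+R^Ce^{-R/d^3}.
\]
Iterating this bound and using \eqref{eq:long}, we obtain
\begin{equation}\label{eq:start}
\nu(v^0)\le e^{-R}+R^Ch^{-2}e^{-R/d^3}\le e^{-R/(4d^3)}.
\end{equation}

Next let $v\to v'$ be any move with $b\le0$. Proposition~\ref{prop:flux} with $\mathcal A=\{v'\}$ and \eqref{eq:rates} give $\nu(v)\le R^C(\nu(v')+e^{-R})$. There are $(Q+1)^d$ configurations. By Lemma~\ref{lem:gates}(b) and \eqref{eq:start},
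\[
\sum_{v\text{ free}}\nu(v)\le\exp\Bigl(CdQ\log R-\frac{Q^2}{4d^3}\Bigr)\le e^{-Q}\le\beta^{-2},
\]
where we used $d^5\le Q$.

So with $\pi_h$-probability at least $1-\beta^{-2}$, every switch particle lies in $[(Q-\frac12)R,\infty)$. By (i), this event has $\Pi_N$-probability at most $2\beta^{-4}$, which gives the bound in total variation. Each marginal of $q^\star$ has mass at least $1/2$ on $(-\infty,R]$. On the same event, therefore,
\[
\cW^2(q_X,q^\star)\ge\frac m{10}\Bigl(Q-\frac32\Bigr)^2R^2\ge c\beta .\qedhere
\]
\end{proof}

The failure is due to the step size and not to the particle approximation.

\begin{remark}
For the same potential, $N$ and $B$, take $h\le\beta^{-Cd}$. By Theorem~\ref{thm:upper} and part (i), $\pi_h$ is then within $3\beta^{-4}$ of $(q^\star)^{\otimes N}$. In other words, PAVI returns essentially exact independent samples from the MFVI minimizer. Moreover, ergodicity shows that the error in part (ii) eventually appears even if the algorithm is started from such samples.
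\end{remark}

Together, the two theorems locate the critical step size. Define the worst-case bias
\[
\mathfrak B(h)=\sup_{V\in\mathcal V(1/2,L_0,\beta)}\TV{\pi_h-\Pi_N}.
\]

\begin{corollary}\label{cor:threshold}
There is a universal $C$ such that, for $m\ge5$, $mN\ge C$, $\beta\ge(mN)^C$ and every batch size,
\begin{align*}
\mathfrak B(h)&\le\beta^{-mN}&&\text{if }h\le\beta^{-CmN},\\
\mathfrak B(h)&\ge1/2&&\text{if }\beta^{-mN/100}\le h\le(mN)^{-C}.
\end{align*}
For $N=1$, $\mathfrak B(h)$ is the worst-case distance from the invariant law of the unadjusted Langevin algorithm to its target.
\end{corollary}

\begin{proof}
The first bound follows from Theorem~\ref{thm:upper}, since $d\le\beta$. For the second, apply Theorem~\ref{thm:lower} with $\beta$ replaced by $\min\{\beta,h^{-1/C_0}\}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The Euler term in the stability bound \eqref{eq:NV} does not grow with $N$. Beyond strong convexity, however, the step size needed to remove the residual does depend on $N$. At large defect it is governed by the number of metastable states of the whole particle array. A larger batch does not help, since Theorem~\ref{thm:lower} includes the exact projected drift.

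Three limitations should be noted.
\begin{enumerate}
\item[(i)] The results concern the invariant law. They give no bound on the mixing time.
\item[(ii)] The lower bound uses a constructed potential, which depends on $m$, $N$ and $\beta$, though not on $h$ or $B$. It does not say that typical posteriors behave in this way.
\item[(iii)] The lower bound requires $m\ge5$ and a defect that is polynomially large in $mN$. We do not determine the critical step size for $m\le4$, or when $N\to\infty$ with the target fixed.
\end{enumerate}

\end{document}
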